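\documentclass[11pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cstar}{c_\star}
\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Controlling Scoring Rule Elections under\\ Linear Threshold Ranking: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A campaign started by a few users of a social network can change the way many voters rank a candidate.
Cor\`o, Cruciani, D'Angelo, and Ponziani modeled this effect by the \emph{Linear Threshold Ranking} process.
Their main theorem says that greedily maximizing the expected score of a target candidate approximates the best expected change in the margin of victory within a factor of $\frac13(1-1/e)$.

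We give a short proof of this theorem, with the better factor $\frac12(1-1/e)$.
It covers every instance of their model: any directed network, any number of candidates, and any nonincreasing scoring function.
As in the original statement, the algorithm is given exact expected scores; sampling them instead costs an arbitrarily small $\varepsilon$, with high probability.
The proof rests on one lemma about a single voter and on the conservation of the total score.
The same argument gives their factor $\frac12(1-1/e)$ for \emph{destructive} control.
\end{abstract}

\section{Introduction}
\label{sec:intro}

People revise their view of a candidate when they hear about that candidate from their friends.
A campaign can therefore address a few voters and rely on the social network to reach the others.
The problem of \emph{election control through social influence} asks which voters it should address.

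Wilder and Vorobeychik~\cite{WV18} posed this problem for the plurality rule in the Independent Cascade Model.
They obtained the ratio $\frac13(1-1/e)$ for helping a candidate and $\frac12(1-1/e)$ for harming one.
Cor\`o, Cruciani, D'Angelo, and Ponziani~\cite{CCDP19} introduced the Linear Threshold Ranking (LTR), where stronger influence moves the candidate by more positions, and stated the same ratios for arbitrary scoring rules.%
\footnote{Theorem numbers and comments on proofs refer to the arXiv version of February 2019. We have not checked the proofs in the later conference and journal versions.}
Their argument sets up two auxiliary random processes, compares each with LTR through a reachability identity, and expands the margin as a sum over triples of positions.
It then follows the calculation of~\cite{WV18}, which tracks the strongest opponents under two different solutions.

That calculation, with its factor $\frac13$, recurs in later work~\cite{ACCD19,ACF23}.
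The shortest form we know is due to Abouei Mehrizi et al.~\cite[Theorem~3]{ACCD19}.
They separate it from the diffusion model by observing that the target gains exactly what the opponents lose.
A loss of only a factor $2$ appears in Castiglioni et al.~\cite[Theorem~2]{CFLG19}, for plurality in a cascade model where suitable messages convert every voter they reach.

In this work we reprove the main theorem of Cor\`o et al.~\cite[Theorem~4]{CCDP19} directly from the definition of LTR.
We need none of the auxiliary processes, the reachability identity, or the expansion of the margin.
This also closes a gap, since the auxiliary processes are in general not equivalent to LTR (Section~\ref{sec:discussion}).

The tools we use are classical: live-edge graphs~\cite{KKT15}, the greedy bound for submodular functions~\cite{NWF78}, and the principle that the minimum of two submodular functions is submodular when their difference is monotone~\cite{Lov83}.
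Bounding an objective on both sides by submodular functions is known as sandwich approximation~\cite{LCL15}.
Of these tools, only the greedy bound is used without proof.

\subsection{Original Contribution}
\begin{itemize}
\item We show that in LTR the probability that a given voter moves the target by at least $k$ positions is monotone and submodular in the seed set (Lemma~\ref{lem:voter}). Submodularity of the expected score follows for all scoring rules at once.
\item We replace the comparison of opponents under two solutions by an inequality about one solution: in every outcome, the change in margin lies between the gain of the target and twice that gain (Lemma~\ref{lem:margin}). This improves the ratio of \textsc{Greedy}, run on exact expected scores, from $\frac13(1-1/e)$ to $\frac12(1-1/e)$.
\item We obtain the destructive result from the same two arguments, without a reduction.
\end{itemize}

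\section{Background}
\label{sec:background}

This section fixes the notation for elections and diffusion, and collects the standard facts we need.

\subsection{Voting Systems}

Let $V$ be a set of $n$ voters and $C$ a set of $m\ge2$ candidates.
Voter $v$ ranks the candidates, placing $c$ in position $\pi_v(c)\in\{1,\dots,m\}$.
A \emph{scoring rule} is given by a nonincreasing function $f:\{1,\dots,m\}\to\mathbb{N}$, and the \emph{score} of $c$ is $\sum_{v}f(\pi_v(c))$.
Plurality, approval, veto, and Borda are examples.
The scores of all candidates add up to $n\sum_{r}f(r)$, whatever the rankings are.

\subsection{Influence Maximization}

A function $h:2^V\to\mathbb{R}$ is \emph{monotone submodular} if, for every $x\in V$, the increment $h(S\cup\{x\})-h(S)$ is nonnegative and does not increase as $S$ grows.
Nonnegative linear combinations, and hence averages, preserve this property.
We use two further elementary facts.
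\begin{itemize}
\item \emph{Coverage.} For fixed sets $R_s$ of elements with nonnegative weights, the weight of $\bigcup_{s\in S}R_s$ is monotone submodular in $S$. Its increment is the weight of $R_x\setminus\bigcup_{s\in S}R_s$.
\item \emph{Truncation.} If $h$ is monotone submodular and $a$ is a constant, then $\min(h,a)$ is monotone submodular. Its increment is the smaller of the increment of $h$ and $\max(a-h(S),0)$.
\end{itemize}

\begin{algorithm}[t]
\caption{\textsc{Greedy}}\label{alg:greedy}
\begin{algorithmic}[1]
\Require{Set function $h$ on $V$; budget $B\in\{1,\dots,n\}$}
\State $S\gets\emptyset$
\While{$|S|<B$}
\State add to $S$ a node $x\notin S$ that maximizes $h(S\cup\{x\})-h(S)$
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nemhauser, Wolsey, and Fisher~\cite{NWF78}]\label{th:nwf}
If $h$ is monotone submodular, the output $S$ of \textsc{Greedy} (Algorithm~\ref{alg:greedy}) satisfies
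$h(S)-h(\emptyset)\ge(1-1/e)\,(h(T)-h(\emptyset))$ for every $T\subseteq V$ with $|T|\le B$.
\end{theorem}

In the \emph{Linear Threshold Model}~\cite{KKT15}, the edges of a directed graph $G=(V,E)$ have weights $b_{uv}\ge0$; we put $b_{uv}=0$ for non-edges.
Write
\[
w_v(U):=\sum_{u\in U}b_{uv},
\]
and assume $w_v(V)\le1$ for all $v$.
The nodes have independent thresholds $t_v$, uniform on $(0,1]$.
Initially the \emph{active} nodes are those of a \emph{seed set} $S$.
In each round, if $U$ is the active set, every $v$ with $t_v\le w_v(U)$ joins it.
The final active set $A(S)$ is thus the smallest superset of $S$ to which a round adds nothing.

In a random \emph{live-edge graph}, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$.
Let $R(S)=\bigcup_{s\in S}R(\{s\})$ be the set of nodes reachable from $S$ in this graph, including $S$ itself.
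Kempe, Kleinberg, and Tardos showed that $A(S)$ and $R(S)$ have the same distribution.
Their round-by-round comparison also works when the seeds are released in two stages, a device used in~\cite{MR10}.
We include the proof.

\begin{theorem}[after Kempe, Kleinberg, and Tardos~\cite{KKT15}]\label{th:live}
For $S\subseteq T\subseteq V$, the pairs $(A(S),A(T))$ and $(R(S),R(T))$ have the same distribution.
\end{theorem}
\begin{proof}
Say that a set $U$ \emph{triggers} $x$ if $t_x\le w_x(U)$ in the first model, and if $x$ keeps an edge from $U$ in the second.
A round adds all nodes triggered by the current set.
Start from $S$, run $n$ rounds, add $T$, and run $n$ more rounds.
In either model the two stages end in the two sets of the pair.

Whether this process follows a given increasing sequence of sets $(U_i)$ is determined, by the same rule in both models, by the events ``$U_i$ triggers $x$''.
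These events have the same joint distribution in both models: for each $x$ they are nested, with probabilities $w_x(U_i)$, and the families belonging to different nodes $x$ are independent.
\end{proof}

\section{Linear Threshold Ranking and Election Control}
\label{sec:problem}

We now recall the model of~\cite{CCDP19}.
Fix a target candidate $\cstar$ and a function $\alpha:\{1,\dots,m\}\to[0,1]$, and write $r_v:=\pi_v(\cstar)$.
When the diffusion from $S$ has ended, each voter $v$ moves $\cstar$ up by
\begin{equation}\label{eq:shift}
\min\left(r_v-1,\ \left\lfloor\frac{\alpha(r_v)}{t_v}\,w_v(A(S))\right\rfloor\right)
\end{equation}
positions, and each overtaken candidate drops by one position.
The threshold $t_v$ in~\eqref{eq:shift} is the one that was used in the diffusion.
For $S=\emptyset$ no ranking changes.

Let $g(S)$ be the random number of points gained by $\cstar$, and let $F(S)$ be its expected final score, so that
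\[
F(S)-F(\emptyset)=\Ex[g(S)].
\]
Let $\mu(S)$ be the highest final score of an opponent minus the final score of $\cstar$.
The change in the \emph{margin of victory} is
\[
\MOV(S):=\mu(\emptyset)-\mu(S).
\]
The \emph{constructive election control} problem is to maximize $\Ex[\MOV(S)]$ subject to $|S|\le B$.
The algorithm of~\cite{CCDP19} is \textsc{Greedy} with $h=F$.

\section{Maximizing the Score}
\label{sec:score}

In this section we prove that $F$ is monotone submodular, working with one voter at a time.
The only delicate point is that $w_v(A(S))$ depends on $t_v$, because the influence of $v$ can come back to $v$ along a cycle.
Deleting the edges that enter $v$ removes this dependence.

\begin{lemma}\label{lem:voter}
For every $v\in V$ and $\beta\in[0,1]$, the function
\[
p_{v,\beta}(S):=\Prob\bigl(t_v\le\beta\,w_v(A(S))\bigr)
\]
is monotone submodular.
\end{lemma}
\begin{proof}
Write $w=w_v$, always with the weights of $G$.
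Let $G^-$ be $G$ without the edges entering $v$, and let $A^-(\cdot)$ denote final active sets in $G^-$.
The quantities
\[
X:=w(A^-(S))+\one_{\{v\in S\}},\qquad Y:=w(A^-(S\cup\{v\}))
\]
do not depend on $t_v$.

We have $v\in A(S)$ if and only if $t_v\le X$.
This is trivial for $v\in S$, and for $v\notin S$ it holds because the diffusions in $G$ and $G^-$ coincide as long as $v$ is inactive.
If $v\in A(S)$, then $A(S)=A(S\cup\{v\})=A^-(S\cup\{v\})$, so $w(A(S))=Y$.
If $v\notin A(S)$, then $t_v>w(A(S))\ge\beta w(A(S))$.
The event in the lemma is therefore $t_v\le\min(X,\beta Y)$.
Since $\beta Y\le1$, integrating over $t_v$ gives
\begin{equation}\label{eq:min}
p_{v,\beta}(S)=\Ex[\min(X,\beta Y)].
\end{equation}

By Theorem~\ref{th:live}, this expectation is unchanged if in $X$ and $Y$ we replace $A^-$ by reachability $R$ in a random live-edge graph of $G^-$.
Fix such a graph, and put $D:=R(\{v\})$ and $Z:=w(R(S)\setminus D)$.
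Then $Y=w(D)+Z$, so
\begin{equation}\label{eq:split}
\min(X,\beta Y)=\beta Z+\min\bigl(X-\beta Z,\ \beta w(D)\bigr).
\end{equation}
By the coverage fact, both $Z$ and
\[
X-\beta Z=w(R(S)\cap D)+(1-\beta)Z+\one_{\{v\in S\}}
\]
are monotone submodular in $S$, while $\beta w(D)$ does not depend on $S$.
By truncation, \eqref{eq:split} is monotone submodular, and so is its average~\eqref{eq:min}.
\end{proof}

\begin{theorem}\label{th:score}
In LTR, the expected score $F$ is monotone submodular for every scoring rule.
\end{theorem}
\begin{proof}
For $1\le k<r_v$, the shift~\eqref{eq:shift} is at least $k$ exactly when $t_v\le\frac{\alpha(r_v)}{k}w_v(A(S))$.
The $k$-th step up is worth $\delta_{v,k}:=f(r_v-k)-f(r_v-k+1)\ge0$ points.
Hence
\begin{equation}\label{eq:score}
F(S)-F(\emptyset)=\sum_{v\in V}\sum_{k=1}^{r_v-1}\delta_{v,k}\;p_{v,\alpha(r_v)/k}(S),
\end{equation}
and Lemma~\ref{lem:voter} applies to each term.
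\end{proof}

\section{Approximating Margin of Victory}
\label{sec:margin}

It remains to pass from the score to the margin. This step involves no probability.

\begin{lemma}\label{lem:margin}
For every seed set $S$ and every value of the thresholds,
\[
g(S)\le\MOV(S)\le2g(S).
\]
\end{lemma}
\begin{proof}
No opponent gains points and the total score is conserved, so each opponent loses between $0$ and $g(S)$ points.
The highest score among the opponents therefore also drops by an amount between $0$ and $g(S)$.
By definition, $\MOV(S)$ is this drop plus $g(S)$.
\end{proof}

The main theorem follows; it implies \cite[Theorem~4]{CCDP19}.

\begin{theorem}\label{th:main}
In LTR, for every scoring rule, \textsc{Greedy} with $h=F$ is a $\frac12(1-1/e)$-approximation algorithm for constructive election control.
\end{theorem}
\begin{proof}
Let $S$ be the output and $S^\star$ an optimal seed set.
Then
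\[
\Ex[\MOV(S)]\ \ge\ \Ex[g(S)]\ \ge\ \Bigl(1-\frac1e\Bigr)\Ex[g(S^\star)]\ \ge\ \frac12\Bigl(1-\frac1e\Bigr)\Ex[\MOV(S^\star)].
\]
The outer inequalities are Lemma~\ref{lem:margin}, and the middle one follows from Theorems~\ref{th:nwf} and~\ref{th:score}.
\end{proof}

\section{Destructive Election Control}
\label{sec:destructive}

In the destructive version of LTR, voter $v$ moves $\cstar$ \emph{down} by the amount~\eqref{eq:shift} with $m-r_v$ in place of $r_v-1$, and each candidate it passes rises by one position.
The goal is to maximize the expectation of $\MOV_D(S):=\mu(S)-\mu(\emptyset)$ subject to $|S|\le B$.
Let $\ell(S)$ be the number of points lost by $\cstar$.
The next statement is \cite[Theorem~5]{CCDP19}.

\begin{theorem}\label{th:destructive}
In destructive LTR, for every scoring rule, \textsc{Greedy} with $h(S)=\Ex[\ell(S)]$ is a $\frac12(1-1/e)$-approximation algorithm for destructive election control.
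\end{theorem}
\begin{proof}
As in~\eqref{eq:score},
\[
\Ex[\ell(S)]=\sum_{v\in V}\sum_{k=1}^{m-r_v}\bigl(f(r_v+k-1)-f(r_v+k)\bigr)\,p_{v,\alpha(r_v)/k}(S),
\]
which is monotone submodular by Lemma~\ref{lem:voter}.
Each opponent gains between $0$ and $\ell(S)$ points, so $\ell(S)\le\MOV_D(S)\le2\ell(S)$.
The proof of Theorem~\ref{th:main} now applies with $\ell$ and $\MOV_D$ in place of $g$ and $\MOV$.
\end{proof}

\section{Discussion of Results}
\label{sec:discussion}

The proofs above are complete and do not rely on the two remarks in this section.

\paragraph{The auxiliary processes.}
The \emph{Live-edge Coin Flip} and \emph{Live-edge Dice Roll} processes of~\cite{CCDP19} draw a fresh random number at each reachable node.
This amounts to replacing $p_{v,\beta}(S)$ by $\beta\,\Prob(v\in R(S))$, with $R$ taken in a live-edge graph of $G$.
Theorems~2 and~3 of~\cite{CCDP19} assert that the replacement does not change the distribution of the position of $\cstar$ at any voter.

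That assertion can fail, even at a node that is not a seed.
Take three nodes $s,u,v$ with $b_{sv}=b_{uv}=\frac12$ and $b_{vu}=1$.
Let $S=\{s\}$, $r_v=2$, and $\beta=\alpha(2)=\frac12$.
In LTR, if $t_v\le\frac12$ then all three nodes become active and $v$ promotes $\cstar$; otherwise $v$ keeps its ranking.
So $p_{v,\beta}(S)=\frac12$, whereas $\beta\,\Prob(v\in R(S))=\frac14$.
The minimum in~\eqref{eq:min} accounts for this feedback.

If one takes the dice-roll process itself as the model, Theorem~\ref{th:main} remains true.
The function $\beta\,\Prob(v\in R(S))$ is an average of coverage functions, so the analogue of Lemma~\ref{lem:voter} is immediate, and the rest of the proof is unchanged.

\paragraph{Evaluating the score.}
Like the original theorem, Theorem~\ref{th:main} gives \textsc{Greedy} access to $F$.
The usual sampling argument removes this assumption.
Sample one live-edge graph for each $v$ as in Lemma~\ref{lem:voter}, and use~\eqref{eq:split} in place of each $p_{v,\beta}$ in~\eqref{eq:score}.
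This gives a monotone submodular function $H$, computable in polynomial time, with $H(\emptyset)=0$ and $\Ex[H(S)]=\Ex[g(S)]$.

Let $M:=\max_{|S|\le B}\Ex[g(S)]$.
Since $Y\le w_v(V)$ and $p_{v,\beta}(\{u\})\ge\beta b_{uv}$, we have
\[
0\le H(S)\le\sum_{u\in V}\sum_{v\in V}\sum_{k=1}^{r_v-1}\delta_{v,k}\frac{\alpha(r_v)}{k}\,b_{uv}\le\sum_{u\in V}\Ex[g(\{u\})]\le nM.
\]
For $\varepsilon,\eta\in(0,1)$, average $\lceil\varepsilon^{-2}n^2(n+\ln(2/\eta))\rceil$ independent copies of $H$.
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the average is within $\varepsilon M$ of $\Ex[g(S)]$ for all $2^n$ sets $S$.
In that case \textsc{Greedy}, run on the average, returns a set of expected gain at least $(1-1/e-2\varepsilon)M$.
By Lemma~\ref{lem:margin}, this set achieves the ratio $\frac12(1-1/e)-\varepsilon$ for the margin.

\section{Conclusion and Future Work}

The greedy guarantee for election control under LTR comes from two facts.
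The probability of each single step of the target in a voter's list is monotone submodular, and the change in margin is within a factor $2$ of the change in the target's score.
Together they give the ratio $\frac12(1-1/e)$ for both constructive and destructive control.

Lemma~\ref{lem:margin} uses only that the total score is conserved and that no opponent gains.
It therefore also improves the factor $\frac13$ to $\frac12$ in the constructive margin guarantee of~\cite{WV18} and in \cite[Theorem~3]{ACCD19}.
We leave open whether $\frac12(1-1/e)$ is the exact worst-case ratio of \textsc{Greedy}, and whether an algorithm that looks at the opponents' scores can do better.

\end{document}
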